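\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumptiontab}[theorem]{Assumption (Tab)}
\newtheorem{assumptionlin}[theorem]{Assumption (Lin)}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Krf}{K^{\mathsf{rf}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multi-User Reinforcement Learning with Low Rank Rewards\\ by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

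\begin{document}
\maketitle

\begin{abstract}
We consider $N$ users who share an unknown episodic MDP and whose deterministic rewards form matrices of rank $r$. \citet{nagaraj} bounded the number of trajectories needed to find a near-optimal policy for every user, in tabular and in linear MDPs. We give short proofs. Like theirs, they use reward free exploration as a black box. The rest is elementary linear algebra and Chernoff--Hoeffding bounds, with no matrix completion theorem. For tabular MDPs we obtain their bound under weaker hypotheses, and each additional user costs $O(rH/\epsilon)$ trajectories. For linear MDPs we remove their reachability assumption and obtain their bound unless the failure probability $\delta$ is very small. In that range we pay an extra term proportional to $N\log(1/\delta)$, and we show that their bound, as printed, cannot hold for all $\delta$.
\end{abstract}

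\section{Introduction}

Users who face the same dynamics and have related preferences should be able to share the cost of reinforcement learning. \citet{nagaraj} made this precise for low rank rewards. Their two main results, Theorem~5.3 for tabular MDPs and Theorem~5.8 for linear MDPs, say that once the common dynamics have been explored, learning all the rewards costs about as much as the number of parameters of a rank $r$ matrix.

\paragraph{Motivation}
Their proofs are long because the data must be given a distribution that suits a low rank estimator. But the rewards are noiseless and the learner chooses whom to query. So it can learn a few users thoroughly and then find each other user by solving a linear system with $r$ unknowns. The distribution of the data then matters only through the chance that the next observation is linearly independent of the earlier ones.

\paragraph{Our Contributions}
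We read both theorems as statements about how many trajectories suffice. We keep the first and last of the four phases of the original algorithms and replace the middle two.

a) \textbf{Tabular MDPs:} We prove a stronger form of the tabular theorem in under a page (Theorem~\ref{thm:tab}, Appendix~\ref{app:tab}). The original proof needs the nuclear norm recovery theorem, a coupling of the observed entries with a uniform mask, and concentration under negative dependence. We use none of these.

b) \textbf{Linear MDPs:} One elimination loop replaces the well conditioned sampler and the analysis of the estimated transition operators (Section~\ref{sec:policy}). Gaussian elimination replaces the rank constrained fitting and the covering of low rank matrices (Section~\ref{sec:rows}). The result is Theorem~\ref{thm:lin}.

c) \textbf{Differences From the Printed Statements:} There are two. First, we match the linear bound only under condition~\eqref{eq:range} on $\delta$. Some such condition is necessary, since otherwise the bound is false (Proposition~\ref{prop:lower}). Second, the first term of each original bound is the quoted cost of reward free exploration. We inherit this term, and Section~\ref{sec:setting} records the hypotheses under which the quoted formulas were published.

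\subsection{Related Works}

\textbf{Related Settings:}
The model, the four phases, and the use of a reward free planner to chase a shrinking set of state-action pairs are due to \citet{nagaraj}. \citet{guo} keep the exploration phases of that paper and use a spectral estimator, which recovers the rewards approximately. We know of no other proof of the two theorems.

\textbf{Adaptive Matrix Completion:}
Observing a few rows or columns in full and interpolating the rest is a known device \citep{ks,ramazanli}, used with a generative model in reinforcement learning by \citet{shah}. That random rows span the row space under one-sided incoherence is used by \citet{chen15}. Learning a task from scratch only when it does not fit the span of earlier tasks is the scheme of \citet{ks} and \citet{balcan}.

\textbf{Exploration:}
Rewarding visits to what is still unknown is the principle of R-max \citep{rmax}. Counting dimensions is how noiseless linear functions are learned in the KWIK model \citep{kwik}. Lemma~\ref{lem:eval} is a variant of the elimination by average Bellman errors of \citet{olive}, which \citet{chen22} used to avoid reachability assumptions. Its determinant argument is that of barycentric spanners \citep{ak}. Our contribution is to combine these ideas into short proofs for the present problem.

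\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean and $e_1,e_2,\dots$ are coordinate vectors. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Throughout, $\epsilon\in(0,1)$, $\delta\in(0,1/2]$ and $r\ge1$.

\section{Problem Setting}\label{sec:setting}

The users $u\in[N]$ share states $\cS$, actions $\cA$, a horizon $H$, an initial distribution and transitions $P_1,\dots,P_{H-1}$. User $u$ has deterministic rewards $R_{hu}:\cS\times\cA\to[0,1]$. A query names a user and a policy $\Pi=(\pi_1,\dots,\pi_H)$, and returns a trajectory $(S_h,A_h)_{h\le H}$ with that user's rewards along it. A policy is $\epsilon$ optimal for $u$ if $\E_\Pi\sum_hR_{hu}(S_h,A_h)$ is within $\epsilon$ of its supremum. As in \citet{nagaraj}, the parameters in our assumptions are known to the learner.

\paragraph{Tabular MDP Setting}
Here $n:=|\cS||\cA|$ is finite, and $|\cA|\ge2$ since otherwise there is only one policy. Let $R_h$ be the $N\times n$ matrix with rows $R_{hu}$. A \emph{cell} is a triple $c=(h,s,a)$, and $R_u(c):=R_{hu}(s,a)$. For a set $\cG$ of cells, $P^\Pi(\cG)$ is the expected number of cells of $\cG$ that a trajectory of $\Pi$ visits.

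\begin{assumptiontab}\label{as:tabrank}
Each $R_h$ has rank $r\le\frac12\min(N,n)$.
\end{assumptiontab}

\paragraph{Linear MDP Setting}
There are known maps $\phi,\psi:\cS\times\cA\to\R^d$ with $\|\phi\|_1\le1$ and $\|\psi\|\le1$ such that
\[
R_{hu}(s,a)=\ip{\theta_{hu}}{\psi(s,a)},\qquad P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)} .
\]
Here $\|\theta_{hu}\|\le\sqrt d$, and $\mu_h=(\mu_{1h},\dots,\mu_{dh})$ consists of signed measures with $|\mu_{ih}|(\cS)\le C_\mu$. We take $C_\mu\ge1$, which is automatic if $H\ge2$.

\begin{assumptionlin}\label{as:linrank}
For each $h$, the matrix $\Theta_h$ with rows $\theta_{hu}$ has rank $r\le\frac12\min(N,d)$.
\end{assumptionlin}

\paragraph{Reward Free Exploration}
A reward free algorithm \citep{jin} ignores the rewards, so it can query any user. With probability $1-\delta$, after at most $\Krf(\epsilon,\delta)$ trajectories, it returns a \emph{planner}: a map sending every admissible reward function to a deterministic $\epsilon$ optimal policy. All rewards with values in $[0,1]$ are admissible in the tabular setting, and those of the above linear form are admissible in the linear setting. We state our results in terms of $\Krf$. The published bounds are as follows, where $\tilde O$ hides powers of logarithms of the dimensions, $H$, $1/\epsilon$ and $\log(1/\delta)$.

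a) For tabular MDPs whose transitions do not depend on $h$, \citet[Theorem 1]{zhang}, with rewards divided by $H$, give
\begin{equation}\label{eq:rftab}
\Krf(\epsilon,\delta)\lesssim \frac{nH^2(|\cS|+\log\frac1\delta)}{\epsilon^2}\,\mathrm{polylog}\frac{nH}{\epsilon}.
\end{equation}
This is the first term of the original tabular bound. It is quoted there for step dependent transitions too, which the cited theorem does not cover. For those, \citet[Theorem 1]{menard} give $\tilde O(nH^3(|\cS|+\log\frac1\delta)/\epsilon^2)$.

b) For linear MDPs normalized so that $\sum_i|\mu_{ih}|(\cS)^2\le d$, \citet[Theorem 1]{wagenmaker}, applied to the features $(\phi,\psi)/\sqrt2\in\R^{2d}$, give
\[
\Krf(\epsilon,\delta)=\tilde O\Big(\frac{dH^5(d+\log\frac1\delta)}{\epsilon^2}+\frac{d^{9/2}H^6\log^4\frac1\delta}{\epsilon}\Big).
\]
The original linear bound quotes this as $T_{\mathsf{rf}}$, leaving out the normalization and the hidden logarithms.

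\section{The Algorithm}

Phase 1 explores the dynamics. Phase 2 makes preparations whose cost does not depend on $N$. Phase 3 learns the rewards of each user, and Phase 4 plans.

\subsection{Tabular MDP Case}

\textbf{Phase 1: Reward Free Exploration.}
Prepend a step at which the agent either enters the MDP or \emph{quits} to an absorbing state with no further reward. This adds two states and one step, which changes the bounds above only by constants. Run reward free exploration on the enlarged MDP with parameters $(\epsilon/8,\delta/2)$.

Given a set $\cG$ of cells, offer the planner $1$ for each visit to $\cG$ and $\epsilon/4$ for quitting. If it quits, call $\cG$ \emph{negligible}. Otherwise let $\Pi^\cG$ be its policy. When Phase 1 succeeds, every $\cG$ satisfies
\begin{equation}\label{eq:dichotomy}
\sup_\Pi P^\Pi(\cG)\le\frac{3\epsilon}8\quad\text{if $\cG$ is negligible},\qquad
P^{\Pi^\cG}(\cG)\ge\frac\epsilon8\quad\text{otherwise}.
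\end{equation}

\textbf{Phase 2: Learning the Anchors.}
Draw $m$ independent uniform users $u_1,\dots,u_m$, the \emph{anchors}, with $m$ as in Theorem~\ref{thm:tab}. Repeated users count as different anchors. Let $\cG$ be the current set of cells that some anchor has not yet visited. Until $\cG$ is negligible, run $\Pi^\cG$ on a uniformly random anchor. Then freeze $\cG$. Each cell $c\notin\cG$ now has a known \emph{signature} $v_c=(R_{u_1}(c),\dots,R_{u_m}(c))$.

\textbf{Phase 3: Interpolating Each User.}
Take the users $u$ in turn. Call a cell $c\notin\cG$ \emph{determined} if $v_c=\sum_{c'}\lambda_{c'}v_{c'}$ for some reals $\lambda_{c'}$, where $c'$ ranges over the cells outside $\cG$, at the same step as $c$, that $u$ has visited. Let $\cG_u$ be the current set of undetermined cells outside $\cG$. Until $\cG_u$ is negligible, run $\Pi^{\cG_u}$ on $u$. Then put $\bar R_u(c)=\sum_{c'}\lambda_{c'}R_u(c')$ on determined cells and $\bar R_u(c)=0$ elsewhere.

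\textbf{Phase 4: Planning.}
Give $u$ the planner's policy for $\bar R_u$, with no reward for quitting. If the planner quits, give $u$ any policy.

\subsection{Linear MDP Case}

\textbf{Phase 1: Reward Free Exploration.} Obtain a planner with parameters $(\epsilon,\delta/4)$.

\textbf{Phase 2: Finding Probing Policies.} For each $h$, find a policy $\Pi_h$ under which $\psi(S_h,A_h)$ is not concentrated on any hyperplane through the origin (Section~\ref{sec:policy}).

\textbf{Phase 3: Recovering the Rewards.} Use $\Pi_h$ to recover $\Theta_h$ exactly (Section~\ref{sec:rows}).

\textbf{Phase 4: Planning.} Give each user the planner's policy for that user's rewards.

\section{Main Results}

\subsection{Tabular MDP}

\begin{assumptiontab}\label{as:coh}
For each $h$ and $u$, the projection of $e_u\in\R^N$ onto the column space of $R_h$ has squared norm at most $\mu_0r/N$. (Necessarily $\mu_0\ge1$.)
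\end{assumptiontab}

This is part of Assumption 5.2 of \citet{nagaraj}, in the case where no column is deleted. We do not need the rest of that assumption, which concerns row spaces, submatrices and a second coherence parameter $\mu_1$.

\begin{theorem}\label{thm:tab}
Let Assumptions~\ref{as:tabrank} and~\ref{as:coh} hold, and let $m=\lceil\mu_0r\log(6rH/\delta)\rceil$. With probability at least $1-\delta$, the tabular algorithm gives every user an $\epsilon$ optimal policy and the number of trajectories is at most
\begin{equation}\label{eq:tab}
\Krf\big(\tfrac\epsilon8,\tfrac\delta2\big)+\frac{16H}{\epsilon}\Big[Nr+nm(1+\log m)+(m+1)\log\tfrac6\delta\Big].
\end{equation}
\end{theorem}

\begin{remark}[Theorem 5.3 of \citealp{nagaraj}]
Put
\[
\Lambda=\max(\mu_1^2,\mu_0)\,r(N+n)\log^2n\,\log(H/\delta).
\]
That theorem assumes $C\Lambda/(Nn)<1/2$ for a large constant $C$, and its bound is the reward free cost plus $C\Lambda H/\epsilon$. Since $n\ge2r$, its assumption gives
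\[
\log\tfrac6\delta\le m\lesssim\mu_0r\log n\,\log\tfrac H\delta\lesssim n .
\]
So the bracket in~\eqref{eq:tab} is $O(Nr+nm\log n)=O(\Lambda)$, and that theorem follows.
\end{remark}

\subsection{Linear MDP}

The next two assumptions are Assumptions 5.6 and 5.7 of \citet{nagaraj}. They refer to a known class $\Q$ of policies.

\begin{assumptionlin}\label{as:spread}
There are $\zeta,\xi>0$ such that, for each $h$, some $\Pi\in\Q$ satisfies
\[
\E_\Pi\big[\sqrt d\,|\ip{x}{\psi(S_h,A_h)}|-\xi d\ip{x}{\psi(S_h,A_h)}^2\big]\ge\zeta\qquad\text{for all unit vectors }x .
\]
\end{assumptionlin}

The integrand is at most $\min(\sqrt d,1/(4\xi))$, so $\zeta\le\sqrt d$ and $\zeta\xi\le1/4$.

\begin{assumptionlin}\label{as:net}
For $\eta\in(0,1]$, the class $\Q$ has an $\eta$ net of size at most $\eta^{-D}$ in the distance $\sup_{h,s}\mathsf{TV}(\pi_h(\cdot|s),\pi'_h(\cdot|s))$.
\end{assumptionlin}

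\begin{theorem}\label{thm:lin}
Let Assumptions~\ref{as:linrank}, \ref{as:spread} and~\ref{as:net} hold. With probability at least $1-\delta$, the linear algorithm gives every user an $\epsilon$ optimal policy using $\Krf(\epsilon,\delta/4)+O(T_2+T_3)$ trajectories, where
\[
T_2=\frac{C_\mu^2d^6H^3(d+D)}{\zeta^2}\log^2\frac{C_\mu dH}{\zeta\delta},\qquad
T_3=\frac{Hr(N+d)+N\log(1/\delta)}{\zeta\xi}.
\]
\end{theorem}

\begin{remark}[Theorem 5.8 of \citealp{nagaraj}]\label{rem:lin}
That theorem also assumes reachability: for every $h$ and unit $x$, some policy has $\E\ip{x}{\phi(S_h,A_h)}^2\ge\gamma$, where $\gamma>2\epsilon$. Up to constants, its bound is the reward free cost plus the two terms
\begin{align*}
T_{\mathsf{pol}}&=\frac{C_\mu^2d^5H^3(dH+D)}{\zeta^2\gamma^2}\log^2\frac{C_\mu H(d+D)}{\zeta\gamma\delta},\\
T_{\mathsf{mat}}&=\frac{Hr(N+d\log N)\log\frac d{\zeta\xi}+H\log N\log\frac{\log N}\delta}{\zeta^2\xi^2}.
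\end{align*}
Taking $x=(1,\dots,1)/\sqrt d$ shows that $\gamma\le1/d$, so $T_2\le T_{\mathsf{pol}}$. Also $T_3\lesssim T_{\mathsf{mat}}$ whenever
\begin{equation}\label{eq:range}
\log\frac1\delta\le\frac{Hr}{\zeta\xi}\log\frac d{\zeta\xi},
\end{equation}
and in particular for all $\delta\ge d^{-4Hr}$. So that theorem follows under~\eqref{eq:range}.
\end{remark}

\begin{proposition}\label{prop:lower}
For every $C>0$ there is $b>0$ such that the following holds for all large $d$ and all $N\ge4$. Let
\[
H=1,\quad r=2,\quad \zeta=\xi=\tfrac14,\quad \gamma=d^{-2},\quad \epsilon=\gamma/4,\quad D=2^d,\quad \delta=d^{-b}.
\]
For every algorithm there is an instance satisfying all the assumptions in Remark~\ref{rem:lin} on which the probability of finding $\epsilon$ optimal policies for all users within $CN\log d$ trajectories is less than $1-\delta$.
\end{proposition}

For these parameters the original bound is $O(N\log d)+o(N)$ as $N\to\infty$. It therefore cannot hold for all $\delta$ with an absolute constant. The gap is in the proof of Theorem 7.1 there. Verifying $N$ rows with $K$ samples each is shown to fail with probability at most $Ne^{-c\zeta^2\xi^2K}$, but the chosen $K$ stays bounded as $N\to\infty$.

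\section{Obtaining Policies That Avoid Every Hyperplane}\label{sec:policy}

We first show how to evaluate many policies at once. Let $\Q'$ be a finite set of policies and $\cF$ a finite set of functions $\cS\times\cA\to[0,1]$, and let $\beta\in(0,1/2]$. A \emph{target} is a triple $(\Pi,g,h)\in\Q'\times\cF\times[H]$. Its \emph{value} is $\E_\Pi g(S_h,A_h)$.

Add a dummy step $0$ with $\phi(S_0,A_0)=e_1$ and $\mu_0=(\text{law of }S_1,0,\dots,0)$. A \emph{fit} for the target $(\Pi,g,h)$ is a list of vectors $w_0,\dots,w_{h-1}\in[-C_\mu,C_\mu]^d$. Put $f_j=\ip{w_j}{\phi}$ for $j<h$ and $f_h=g$. The \emph{forecast} of the fit is $\ip{w_0}{e_1}$, and its \emph{residuals} on a trajectory are
\[
\Delta_j=f_j(S_j,A_j)-f_{j+1}(S_{j+1},\pi_{j+1}),\qquad 0\le j<h,
\]
where $f(s,\pi):=\int f(s,a)\,\pi(da|s)$. Set
\[
\alpha=\frac\beta{8dH},\qquad K=\Big\lceil dH\log_2\frac{C_\mu^2}\alpha\Big\rceil,\qquad
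L=\Big\lceil\frac{8d^2C_\mu^2}{\alpha^2}\log\frac{6dHK|\Q'||\cF|}\delta\Big\rceil .
\]
A \emph{batch} is a set of $L$ fresh trajectories of one policy. A fit is \emph{alive} if each of its residuals has empirical mean in $[-\alpha,\alpha]$ on every batch collected so far. The procedure is:
\begin{quote}
While some target has two alive fits whose forecasts differ by more than $\beta$, collect a batch from the policy of that target. At the end, estimate each value by the forecast of any alive fit.
\end{quote}

\begin{lemma}\label{lem:eval}
With probability at least $1-\delta$, fewer than $K$ batches are collected and every estimate is within $\beta$ of its value.
\end{lemma}

For Phase 2, take $\beta=\zeta/(8\sqrt d)$ and let $\Q'$ be a $\beta/H$ net of $\Q$ as in Assumption~\ref{as:net}. Let $X$ be a $\beta$ net of the unit sphere with $|X|\le(3/\beta)^d$, and let $\cF=\{g_x:x\in X\}$, where
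\[
g_x=\min\Big(|\ip x\psi|,\ \frac1{4\xi\sqrt d}\Big).
\]
Choose $\Pi_h\in\Q'$ to maximize the smallest estimate among the targets $(\Pi_h,g_x,h)$, $x\in X$.

\begin{lemma}\label{lem:policy}
With probability at least $1-\delta$, Phase 2 uses $O(T_2)$ trajectories and
\begin{equation}\label{eq:escape}
\mathbb P_{\Pi_h}\big(\ip x{\psi(S_h,A_h)}\ne0\big)\ge2\zeta\xi\qquad\text{for all $h$ and all }x\ne0 .
\end{equation}
\end{lemma}

\section{Matrix Recovery by Growing the Row Space}\label{sec:rows}

We treat each $h$ separately. To \emph{probe} user $u$ is to run $\Pi_h$ on $u$ and record the feature $\psi(S_h,A_h)$ and the reward at step $h$. A vector $w$ \emph{explains} $u$ if $\ip w\psi=\ip{\theta_{hu}}\psi$ for every feature $\psi$ recorded for $u$. A set of features \emph{separates} a subspace if no nonzero vector of the subspace is orthogonal to all of them. Start with $W=\{0\}$.
\begin{enumerate}
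\item While $\dim W<r$, perform the following \emph{round}.
\begin{enumerate}
\item Probe every user once.
\item As long as some user $u$ is explained by no vector of $W$, probe $u$ until its features separate $\R^d$, solve for $\theta_{hu}$, and replace $W$ by $W+\R\theta_{hu}$.
\end{enumerate}
\item Probe each user until its features separate $W$, and output the vector of $W$ that explains it.
\end{enumerate}

\begin{lemma}\label{lem:rows}
If~\eqref{eq:escape} holds, then with probability at least $1-\delta$ this procedure recovers $\Theta_1,\dots,\Theta_H$ exactly with $O(T_3)$ probes in total.
\end{lemma}

\section{Discussion}

The proofs rely on noiseless rewards, as the original ones do. With noise, linear independence would have to be replaced by a quantitative notion. Apart from calls to the planner, the tabular algorithm and Phase 3 of the linear algorithm only solve linear systems. Phase 2 of the linear algorithm searches over nets and is not computationally efficient.

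\begin{thebibliography}{99}

\bibitem[Awerbuch and Kleinberg(2008)]{ak}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[Balcan et~al.(2015)]{balcan}
M.-F.~Balcan, A.~Blum, and S.~Vempala. Efficient representations for lifelong learning and autoencoding. \emph{COLT}, 2015. arXiv:1411.1490.

\bibitem[Brafman and Tennenholtz(2002)]{rmax}
R.~Brafman and M.~Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 3, 2002.

\bibitem[Chen et~al.(2022)]{chen22}
J.~Chen, A.~Modi, A.~Krishnamurthy, N.~Jiang, and A.~Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. \emph{NeurIPS}, 2022. arXiv:2206.10770.

\bibitem[Chen et~al.(2015)]{chen15}
Y.~Chen, S.~Bhojanapalli, S.~Sanghavi, and R.~Ward. Completing any low-rank matrix, provably. \emph{JMLR}, 16, 2015. arXiv:1306.2979.

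\bibitem[Guo and Moothedath(2026)]{guo}
Y.~Guo and S.~Moothedath. Provable multi-task reinforcement learning: a representation learning framework with low rank rewards. arXiv:2604.03891, 2026.

\bibitem[Jiang et~al.(2017)]{olive}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017. arXiv:1610.09512.

\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.

\bibitem[Krishnamurthy and Singh(2013)]{ks}
A.~Krishnamurthy and A.~Singh. Low-rank matrix and tensor completion via adaptive sampling. \emph{NeurIPS}, 2013. arXiv:1304.4672.

\bibitem[Li et~al.(2008)]{kwik}
L.~Li, M.~Littman, and T.~Walsh. Knows what it knows: a framework for self-aware learning. \emph{ICML}, 2008.

\bibitem[M\'enard et~al.(2021)]{menard}
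P.~M\'enard, O.~D.~Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko. Fast active learning for pure exploration in reinforcement learning. \emph{ICML}, 2021. arXiv:2007.13442.

\bibitem[Nagaraj et~al.(2023)]{nagaraj}
D.~Nagaraj, S.~S.~Kowshik, N.~Agarwal, P.~Netrapalli, and P.~Jain. Multi-user reinforcement learning with low rank rewards. \emph{ICML}, 2023. arXiv:2210.05355. Numbering follows the arXiv version.

\bibitem[Ramazanli and P\'oczos(2020)]{ramazanli}
I.~Ramazanli and B.~P\'oczos. Optimal exact matrix completion under new parametrization. arXiv:2002.02431, 2020.

\bibitem[Shah et~al.(2020)]{shah}
D.~Shah, D.~Song, Z.~Xu, and Y.~Yang. Sample efficient reinforcement learning via low-rank matrix estimation. \emph{NeurIPS}, 2020. arXiv:2006.06135.

\bibitem[Wagenmaker et~al.(2022)]{wagenmaker}
A.~Wagenmaker, Y.~Chen, M.~Simchowitz, S.~Du, and K.~Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. \emph{ICML}, 2022. arXiv:2201.11206.

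\bibitem[Zhang et~al.(2020)]{zhang}
Z.~Zhang, S.~Du, and X.~Ji. Nearly minimax optimal reward-free reinforcement learning. arXiv:2010.05901, 2020.

\end{thebibliography}

\appendix

\section{Analysis -- Tabular MDPs}\label{app:tab}

Both settings use the following standard form of the Chernoff bound.

\begin{lemma}\label{lem:credit}
A procedure makes $\tau$ queries, deciding from the past whether to make another. Suppose that query $t$ earns a credit $X_t\in[0,B]$ whose mean given the past is at least $q>0$, and that the total credit never exceeds $M$. Then $\tau\le2(M+B\log\frac1\delta)/q$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-X_t/B}$ is at most $e^{-q/(2B)}$. So $\exp\big(\sum_{s\le t\wedge\tau}(q/2-X_s)/B\big)$ is a supermartingale starting at $1$, and
\[
\E\exp\big((q(t\wedge\tau)/2-M)/B\big)\le1 .
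\]
Let $t\to\infty$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tab}]
Condition on a successful Phase 1, which has probability at least $1-\delta/2$. Each of the next three steps fails with probability at most $\delta/6$.

\emph{The anchors span.}
Fix $h$ and write $R_h=UV$, where $U$ is $N\times r$ with orthonormal columns. The rows $y_u$ of $U$ satisfy $\sum_uy_uy_u^\top=I$ and $\|y_u\|^2\le\mu_0r/N$. If $W\subseteq\R^r$ has codimension $k$ and $Q$ is the orthogonal projection onto $W^\perp$, then
\[
k=\sum_u\|Qy_u\|^2\le\mu_0r\cdot\frac{\#\{u:y_u\notin W\}}N .
\]
So a uniform user has $y_u\notin W$ with probability at least $k/(\mu_0r)$. Each new anchor therefore multiplies the expected codimension of the span of the $y_{u_i}$ by at most $1-1/(\mu_0r)$. After $m$ anchors this expectation is at most $re^{-m/(\mu_0r)}\le\delta/(6H)$. Hence, with probability at least $1-\delta/6$, every row of every $R_h$ is a linear combination of its anchor rows.

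\emph{Cost of Phase 2.}
Let $k_c$ be the number of anchors that have not yet visited $c$. When one of them visits $c$, award the credit $m/k_c$. The trajectory is independent of the choice of anchor, because the dynamics are shared. So each visit to $\cG$ earns $(k_c/m)(m/k_c)=1$ on average, and by~\eqref{eq:dichotomy} each query earns at least $\epsilon/8$ on average. A query earns at most $Hm$. Each of the $Hn$ cells pays at most $\sum_{k\le m}m/k\le m(1+\log m)$ in total. By Lemma~\ref{lem:credit}, the number of queries is at most
\[
\frac{16H}\epsilon\Big[nm(1+\log m)+m\log\tfrac6\delta\Big].
\]

\emph{Cost of Phase 3.}
Award the credit $1$ for each visit of $u$ to $\cG_u$. A query earns at most $H$, and at least $\epsilon/8$ on average. Such a visit raises the dimension of the span of the signatures that $u$ has seen at that step. The signatures at step $h$ are columns of a matrix made of rows of $R_h$, so this dimension is at most $r$. The total credit over all users is thus at most $NHr$. By Lemma~\ref{lem:credit}, the whole phase makes at most $\frac{16H}\epsilon(Nr+\log\frac6\delta)$ queries.

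\emph{Optimality.}
Since the anchors span, for each $u$ and each step, $R_u(c)$ is a linear function of $v_c$. So $\bar R_u=R_u$ on determined cells, and
\[
0\le\bar R_u\le R_u\le\bar R_u+\mathbf 1_\cG+\mathbf 1_{\cG_u}.
\]
Both sets are negligible. By~\eqref{eq:dichotomy}, replacing $R_u$ by $\bar R_u$ lowers the value of each policy by an amount in $[0,3\epsilon/4]$. The output is $\epsilon/8$ optimal for $\bar R_u$, hence $\epsilon$ optimal for $R_u$.
\end{proof}

\section{Analysis -- Linear MDPs}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Apply Lemmas~\ref{lem:policy} and~\ref{lem:rows} with $\delta/4$ in place of $\delta$. With probability at least $1-3\delta/4$, the first three phases succeed within the stated budget. The planner then receives the true rewards of each user.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:eval}}

\emph{Two identities.}
Let $\nu_j(\Pi')=\E_{\Pi'}\phi(S_j,A_j)$, a vector of norm at most $1$. Given a fit for $(\Pi,g,h)$, put
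\[
z_j=w_j-\int f_{j+1}(s,\pi_{j+1})\,\mu_j(ds).
\]
Since $|f_{j+1}|\le C_\mu$, we have $\|z_j\|_\infty\le2C_\mu^2$. Linearity of the transitions gives the first identity below, for any policy $\Pi'$. The second follows because $\sum_j\E_\Pi\Delta_j$ telescopes.
\begin{equation}\label{eq:identities}
\E_{\Pi'}\Delta_j=\ip{\nu_j(\Pi')}{z_j},\qquad
\text{forecast}-\text{value}=\sum_{j<h}\ip{\nu_j(\Pi)}{z_j}.
\end{equation}
Solving $z_j=0$ for $j=h-1,\dots,0$ makes each $f_j$ the expectation of $f_{j+1}$ after one transition. Then $0\le f_j\le1$ and $\|w_j\|_\infty\le C_\mu$. So every target has an \emph{exact} fit, with all $z_j=0$, whose forecast is its value.

\emph{Accuracy.}
Every residual of every fit is a linear combination of the coordinates of $\phi(S_j,A_j)$, the coordinates of $\phi(S_{j+1},\pi_{j+1})$, and the numbers $g(S_{j+1},\pi_{j+1})$. The absolute values of the coefficients sum to at most $2dC_\mu$. There are at most $3dH|\Q'||\cF|$ such variables, all in $[-1,1]$. By Hoeffding's inequality and the choice of $L$, with probability at least $1-\delta$ their empirical means on each of the first $K$ batches are within $\alpha/(2dC_\mu)$ of their expectations.

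Work on this event. On these batches, the empirical mean of every residual is within $\alpha$ of its expectation. So the exact fits stay alive, and if the loop stops before batch $K$, every estimate is within $\beta$ of its value. Moreover, an alive fit has $|\ip{\nu_j(\Pi')}{z_j}|\le2\alpha$ for every policy $\Pi'$ already used in one of these batches.

\emph{Termination.}
For the analysis only, keep a basis of $\R^d$ for each $j=0,\dots,H-1$, initially $(\alpha C_\mu^{-2}e_i)_{i\le d}$. We will only exchange its members for vectors $\nu_j(\Pi')$ of policies already used. Thus every member $b$ has $\|b\|\le1$, and $|\ip b{z_j}|\le2\alpha$ for every alive fit.

Suppose that one of the first $K$ batches is requested, from a policy $\Pi$. One of the two fits responsible misses the value by more than $\beta/2$. By~\eqref{eq:identities}, this fit has
\[
|\ip{\nu_j(\Pi)}{z_j}|>\frac\beta{2H}=4d\alpha
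\]
for some $j$. Expanding $\nu_j(\Pi)=\sum_ic_ib_i$ in the $j$th basis, we find $|c_i|>2$ for some $i$. Replace $b_i$ by $\nu_j(\Pi)$. This more than doubles the absolute determinant of that basis. The product of the $H$ absolute determinants starts at $(\alpha/C_\mu^2)^{dH}\ge2^{-K}$ and, by Hadamard's inequality, never exceeds $1$. So batch $K$ is never requested. \qed

\subsection{Proof of Lemma~\ref{lem:policy}}

Work on the event of Lemma~\ref{lem:eval}, and let $\ell=\log\frac{C_\mu dH}{\zeta\delta}$. Then $K\lesssim dH\ell$ and $\log(|\Q'||\cF|)\lesssim(d+D)\ell$. Hence $L\lesssim C_\mu^2d^5H^2(d+D)\ell/\zeta^2$ and $KL\lesssim T_2$.

For $y\ge0$ we have $y-\xi\sqrt d\,y^2\le\min(y,1/(4\xi\sqrt d))$. So the policy in Assumption~\ref{as:spread} has $\E g_x(S_h,A_h)\ge\zeta/\sqrt d=8\beta$ for all unit $x$. Its trajectory can be coupled with that of its neighbor in $\Q'$ so that they differ with probability at most $H\cdot\beta/H$. The neighbor therefore has values at least $7\beta$ and estimates at least $6\beta$.

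By the choice of $\Pi_h$, it follows that $\E_{\Pi_h}g_x(S_h,A_h)\ge5\beta$ for $x\in X$. As $g_x$ is $1$-Lipschitz in $x$, the lower bound $4\beta$ holds for all unit $x$. Finally, $\mathbf 1\{\ip x\psi\ne0\}\ge4\xi\sqrt d\,g_x$ and $4\xi\sqrt d\cdot4\beta=2\zeta\xi$. \qed

\subsection{Proof of Lemma~\ref{lem:rows}}

\emph{Correctness.}
Let $W_h$ be the row space of $\Theta_h$. Always $W\subseteq W_h$. Since $\theta_{hu}$ explains $u$, each vector added in step 1(b) lies outside $W$. So step 1 ends with $W=W_h$ after $r$ additions, and step 2 outputs the true rows.

\emph{Cost of steps 1(b) and 2.}
Let $q=2\zeta\xi$. Suppose that a user's features do not yet separate a subspace $V$, and pick a nonzero $x\in V$ orthogonal to them. By~\eqref{eq:escape}, with probability at least $q$ the next feature is not orthogonal to $x$. In that case the part of $V$ orthogonal to the features loses a dimension. Award one credit per lost dimension. Over all $h$, steps 1(b) and 2 earn at most $Hr(d+N)$ credits. By Lemma~\ref{lem:credit}, with probability at least $1-\delta/2$ they use at most $2(Hr(d+N)+\log\frac2\delta)/q$ probes.

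\emph{Cost of step 1(a).}
For each $h$ and $u$, draw in advance the infinite sequence of features to be used in step 1(a). Let $\tau_{hu}$ be the number of them needed to separate $W_h$. From round $\tau_{hu}$ on, the only vector of $W_h$ that explains $u$ is $\theta_{hu}$, so step 1(b) ensures $\theta_{hu}\in W$. Fix a set $I_h$ of $r$ users whose rows span $W_h$. The total number of rounds is at most
\[
\sum_h\max_{u\in I_h}\tau_{hu}=\max_{u_1\in I_1,\dots,u_H\in I_H}\ \sum_h\tau_{hu_h}.
\]
Apply Lemma~\ref{lem:credit} to each of these $r^H$ sums, with the same credits, $M=Hr$, and failure probability $\delta/(2r^H)$. With probability at least $1-\delta/2$, there are at most $2(Hr+H\log r+\log\frac2\delta)/q$ rounds. Step 1(a) uses $N$ probes per round, so the two costs add up to $O(T_3)$. \qed

\section{Proof of Proposition~\ref{prop:lower}}

This appendix is not used in the upper bounds. We hide one exceptional user among $N-1$ identical ones.

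\emph{Hidden directions.}
Let $\cS=\{\pm1\}^{d-1}$ and $k=2C\log d$. Fix an integer $t>2C\log(t+1)$ with $t\ge1$, and put $b=2t+1$. Take $d>4$ so large that $\binom{d-1}t>d^{2C\log(t+1)}=(t+1)^k$. Let $Z$ be the set of vectors $\mathbf 1_I-\mathbf 1_J$, where $I\ne J$ are $t$-element subsets of $[d-1]$. Then $Z=-Z$ and $|Z|\le d^{2t}$. For $s\in\cS$, the number $\ip{\mathbf 1_I}s$ takes at most $t+1$ values. By the pigeonhole principle, any list of at most $k$ states is orthogonal to some $z\in Z$.

\emph{The instances.}
Let $S_1$ be uniform, $\cA=\{\pm1\}$, $\psi(s,a)=(1,as)/\sqrt d$ and $\phi=\psi/\sqrt d$. Let $\Q$ be the class of all policies. It is the cube $[0,1]^\cS$ with the supremum distance, so $D=2^d$ is valid. Under the policy $a=1$, and for unit $x$, the variable $Y=\sqrt d\ip x\psi$ has $\E Y^2=1$ and $\E Y^4\le3$. H\"older's inequality gives $\E|Y|\ge1/\sqrt3>1/2$. Hence $\zeta=\xi=1/4$ and $\gamma=d^{-2}$ are valid.

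In the instance $(u,z)\in[N]\times Z$, user $u$ has reward
\[
\frac12+\frac{a\ip zs}{2\sqrt d\,\|z\|}
\]
and all other users have reward $1/2$. These rewards lie in $[0,1]$, their parameters have norm at most $\sqrt d$, and the rank is $2$. By the bound on $\E|Y|$, the optimal value for $u$ is at least $\frac12+\frac1{4\sqrt d}>\frac12+\epsilon$. The values of any policy for $u$ in the instances $(u,z)$ and $(u,-z)$ sum to $1$. So no policy is $\epsilon$ optimal in both.

\emph{Indistinguishability.}
Cut the algorithm off if it asks for more than $CN\log d=Nk/2$ trajectories, and run it with all rewards equal to $1/2$. At least half of the users are queried at most $k$ times. By averaging, there is a pair $(u,z)$ such that, with probability at least $1/(2|Z|)$, all states seen with $u$ are orthogonal to $z$. On this event, with the same randomness, the algorithm behaves identically on $(u,z)$ and $(u,-z)$, and so fails on at least one of them. One of the two instances therefore has failure probability at least $1/(4|Z|)>d^{-b}=\delta$. \qed

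\end{document}
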